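\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{bm}
\usepackage[T1]{fontenc}

\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Vol}{vol}
\DeclareMathOperator{\Rank}{rank}
\DeclareMathOperator{\Trace}{Tr}
\newcommand{\EE}{\mathbb{E}}

\newtheorem{Def}{\textbf{Definition}}
\newtheorem{Problem}{\textbf{Problem}}
\newtheorem{Theorem}{\textbf{Theorem}}
\newtheorem{Lemma}{\textbf{Lemma}}

\begin{document}

\title{Triangle Inequalities that Characterize the Volume Correlation between Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The volume correlation subspace detector treats the product of the sines of the principal angles as a generalized distance, although this quantity violates the triangle inequality. We find the inequality that it satisfies instead. Let $d_1,d_2$ be the clutter and target dimensions and $R=\binom{d_1+d_2}{d_2}$. Volume correlation obeys a Ptolemy-type inequality among any $R+1$ target--clutter pairs, with a constant independent of the ambient dimension, and it obeys no such inequality among fewer pairs. For $d_1+d_2\geq3$ this characterizes it: a bounded nonnegative function of the principal angles with the same zeros and the same inequality is a power of the volume correlation, up to constant factors. When $R$ of the pairs come from one frame, the constant is exactly one. We also prove quantitative forms of the Bollob\'as--Lov\'asz two families theorem, including a Welch-type bound that is sharp up to the factor $(2\min(d_1,d_2)+1)^{1/4}$. Finally, every finite library of targets has at most $R$ members that represent it against all clutter subspaces, with a loss depending only on $d_1,d_2$. The number $R$ is optimal.
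\end{abstract}

\section{Introduction}

This paper concerns the statistic behind the volume correlation (VC) subspace detector of Shi, Zhang and Wang \cite{shi,shi2}.

\begin{Problem}
Let $c(\bm S,\bm C)$ be the volume correlation between a target subspace $\bm S$ of dimension $d_2$ and a clutter subspace $\bm C$ of dimension $d_1$. Which inequality, valid in every ambient dimension, takes the place of the triangle inequality for $c$? Does any other function of the principal angles with the same zeros satisfy it?
\end{Problem}

In \cite{shi}, $c$ is read as a generalized distance, with the caveat that it may not be a metric. For lines it is a metric. For planes the triangle inequality fails with every constant: $\Span(\bm e_1,\bm e_2)$ and $\Span(\bm e_3,\bm e_4)$ have correlation $1$, while each has correlation $0$ with $\Span(\bm e_2,\bm e_3)$.

Several lines of earlier work bear on the problem. The usual metrics on subspaces \cite{neretin,qiu} vanish only for equal subspaces, so they do not signal an intersection. Volume inequalities in which a single vector is exchanged were proved by Lerman and Whitehouse \cite{lerman} and, for real stable polynomials in general, by Anari et al.\ \cite{anari}. Small representative sets of vectors were constructed in \cite{mahabadi,indyk}. These results correspond to $d_2=1$. For general dimensions, the closest result is Lov\'asz's extension \cite{lovasz} of a theorem of Bollob\'as \cite{bollobas}: if $N$ pairs satisfy $c(\bm S_i,\bm C_i)>0$ and $c(\bm S_j,\bm C_i)=0$ for $i\neq j$, then $N\leq R=\binom{d_1+d_2}{d_2}$. It describes the zeros of $c$. We know of no earlier version for the values of $c$, and of no earlier characterization of $c$ by an inequality.

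The difficulty lies in the ambient dimension. In dimension $d_1+d_2$, $c$ is the modulus of a determinant. Lov\'asz reduces to that case by a generic projection. A projection distorts the values, however, and some inequalities between determinants are false for volumes in a larger space (Remark 2).

We answer both parts of Problem 1. The substitute for the triangle inequality involves $R+1$ pairs, and for $d_1+d_2\geq3$ it singles out the powers of $c$, up to constant factors, among bounded functions with the same zeros (Theorem \ref{unique}). An important special case holds with constant one (Theorem \ref{triangle}). We then give quantitative forms of Lov\'asz's theorem (Theorem \ref{bank}) and of his representative subfamilies (Theorem \ref{library}). None of the constants depends on the ambient dimension.

Section II fixes notation. Section III treats Problem 1, and Section IV treats families of targets. The proofs are in the appendices.

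\section{Preliminary Background}

\subsection{Volume and Principal Angles}

Throughout, $d_1,d_2\geq1$ and
\begin{gather*}
r=d_1+d_2,\qquad R=\binom{r}{d_2},\\
d=\min(d_1,d_2),\qquad D=\max(d_1,d_2).
\end{gather*}
We work in $\mathbb C^n$ with $n\geq r$. This includes real data, since complexification changes neither volumes nor angles. A subspace and an orthonormal basis matrix for it are denoted by the same letter. We write $[t]=\{1,\dots,t\}$, and $\bm P_{\bm C}^\perp$ for the projection onto the orthogonal complement of the columns of $\bm C$.

The volume of a matrix is $\Vol\bm X=\det(\bm X^*\bm X)^{1/2}$. If $\theta_1\leq\dots\leq\theta_d$ are the principal angles between $\bm S$ and $\bm C$, then \cite{miao}
\begin{equation}\label{corr}
c(\bm S,\bm C)=\Vol[\bm S,\bm C]=\Vol(\bm P_{\bm C}^\perp\bm S)=\prod_{l=1}^d\sin\theta_l .
\end{equation}
For $d_2\leq d_1$, the sines are the singular values of $\bm P_{\bm C}^\perp\bm S$.

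Let $\wedge\bm X$ be the vector of maximal minors of $\bm X$. The Cauchy--Binet formula says that $\Vol\bm X=\|{\wedge}\bm X\|$. By Laplace expansion, $\wedge[\bm X,\bm Y]$ is bilinear in $\wedge\bm X$ and $\wedge\bm Y$.

\subsection{The Smallest Ambient Space}

If $n=r$, then $\wedge\bm S\in\mathbb C^R$. Hence, for any number of pairs,
\begin{equation}\label{rank}
\Rank\big(\det[\bm S_j,\bm C_i]\big)_{i,j}\leq R .
\end{equation}

The extremal example is the following. A \emph{frame} is an $n\times r$ matrix $\bm E$ of rank $r$, and $\bm E_I$ consists of its columns indexed by $I$. The $R$ \emph{pairs of the frame} are $(\bm E_I,\bm E_{I^c})$, $|I|=d_2$. The spans of $\bm E_I$ and $\bm E_{J^c}$ share a nonzero vector exactly when $I\neq J$.

\section{Volume Correlation as a Generalized Distance}

\subsection{Main Idea}

For $R+1$ pairs, the matrix in (\ref{rank}) is singular. In the expansion of its determinant, the diagonal term is therefore at most the sum of the other terms in modulus. This statement involves only moduli, so it makes sense for any function and in any dimension.

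\begin{Def}
A function $f(\bm S,\bm C)\geq0$ of the principal angles is \emph{admissible} if it is bounded, vanishes exactly when $\theta_1=0$, and equals $1$ on orthogonal pairs. It satisfies the \emph{$N$-pair inequality} with constant $K$ if, for all $N$ pairs $(\bm S_i,\bm C_i)$,
\begin{equation}\label{pairs}
\prod_{i=1}^Nf(\bm S_i,\bm C_i)\leq K\sum_{\pi\neq\mathrm{id}}\ \prod_{i=1}^Nf(\bm S_{\pi(i)},\bm C_i),
\end{equation}
where $\pi$ runs over permutations of $[N]$.
\end{Def}

For lines, $R+1=3$. The pairs $(x,y),(y,x),(z,w)$ turn (\ref{pairs}) into Ptolemy's inequality
\[
f(x,y)f(z,w)\leq K\big(f(z,y)f(x,w)+f(z,x)f(y,w)\big).
\]
Taking $w$ orthogonal to $x,y,z$ gives the triangle inequality with constant $K$.

\subsection{Existence and Uniqueness}

\begin{Theorem}\label{unique}
Let $f$ be admissible.
\begin{itemize}
\item[(a)] For $N\leq R$, the $N$-pair inequality fails for every $K$.
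\item[(b)] Suppose that $f/c^p$ lies between two positive constants on $\{c>0\}$, for some $p\geq0$. Then $f$ satisfies the $(R+1)$-pair inequality with a constant independent of $n$.
\item[(c)] Conversely, let $r\geq3$, and suppose that $f$ satisfies the $(R+1)$-pair inequality in $\mathbb R^r$ with constant $K$. Then there is $p\geq0$ such that, on $\{c>0\}$,
\begin{equation}\label{power}
K^{-(d+1)/2}\,c^p\leq f\leq K^{(d+1)/2}\,c^p .
\end{equation}
\item[(d)] If $d\geq2$, then $f=\sin\theta_1$ violates the $N$-pair inequality in $\mathbb R^r$ for every $N$ and every $K$.
\end{itemize}
\end{Theorem}

Remark 1. Part (c) assumes neither continuity nor monotonicity. If $f$ is continuous, then $p>0$. In $\mathbb R^r$ the volume correlation has $K=1$, and by (\ref{power}) the value $K=1$ forces $f=c^p$ exactly on $\{c>0\}$. Part (d) shows that the smallest angle, which is the obvious competing statistic, behaves quite differently, although it has the same zeros.

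\subsection{An Inequality with Constant One}

Take $R$ of the pairs in (\ref{pairs}) from a frame. Only $R$ transpositions then contribute to the right side. In this case the ambient dimension costs nothing.

\begin{Theorem}\label{triangle}
For all matrices $\bm S,\bm C,\bm E$ of sizes $n\times d_2$, $n\times d_1$ and $n\times r$,
\begin{equation}\label{frame}
\Vol[\bm S,\bm C]\,\Vol\bm E\leq\sum_{|I|=d_2}\Vol[\bm S,\bm E_{I^c}]\,\Vol[\bm E_I,\bm C].
\end{equation}
\end{Theorem}

The choice $(\bm S,\bm C)=(\bm E_I,\bm E_{I^c})$ shows that no coefficient on the right can be lowered. The case $d=1$ is the exchange inequality of \cite{anari} for volumes.

To see (\ref{frame}) as a triangle inequality, let $\bm Z$ have $r-1$ orthonormal columns, and complete it to $\bm E$ by a new coordinate axis. With complements taken in $[r-1]$, and with correlation $1$ assigned to the zero subspace, we obtain
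\begin{equation}
c(\bm S,\bm C)\leq\sum_{|I|\in\{d_2-1,\,d_2\}}c(\bm S,\bm Z_{I^c})\,c(\bm Z_I,\bm C).
\end{equation}
For lines this reads $c(\bm S,\bm C)\leq c(\bm S,\bm Z)+c(\bm Z,\bm C)$.

Remark 2. The proof turns any quadratic identity between $r\times r$ determinants into an inequality between volumes. This fails for cubic identities, even with $1\times1$ determinants. The identity $24xyz=\sum_{a,b=\pm1}ab(x+ay+bz)^3$ would give $24\leq12\sqrt3$ for three orthonormal vectors. The same contrast between degrees two and three is known for symmetric multilinear forms \cite{carando}.

\section{Volume Correlation for Families of Targets}

\subsection{Main Idea}

A bank of VC detectors compares correlations with a threshold, so exact zeros are replaced by small values. Given matrices $\bm S_i$ of size $n\times d_2$ and $\bm C_i$ of size $n\times d_1$, $i\in[N]$, put
\begin{equation}\label{leak}
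v_{ij}=\Vol[\bm S_j,\bm C_i],\qquad \rho_i=\sum_{j\neq i}\frac{v_{ij}^2}{v_{ii}^2},
\end{equation}
where we assume $v_{ii}>0$. For orthonormal bases the $v_{ij}$ are volume correlations, and other bases allow weights. Lov\'asz's theorem says that the \emph{leakages} $\rho_i$ cannot all vanish when $N>R$. To measure how large they must be, we make his generic projection Gaussian. The distortion contributed by $\bm C_i$ then cancels from $\rho_i$.

\subsection{Quantitative Two Families Theorems}

Let $h(x)=x\,(2+\max\{0,\ln(1/x)\})$, with $h(0)=0$. Put $\kappa=1$ if $d=1$, and otherwise
\begin{equation}
\kappa=\min\big\{(2d+1)^{1/4},\ \exp(d/\sqrt D)\big\}.
\end{equation}

\begin{Theorem}\label{bank}
In the setting of (\ref{leak}), for every $n$ and $N$,
\begin{align}
\sum_{i=1}^Nh(d_2\rho_i)&\geq N-R,\label{small}\\
\sum_{i=1}^N\frac1{1+\rho_i}&\leq\kappa R.\label{large}
\end{align}
If the column spaces of the matrices $[\bm S_i,\bm C_i]$ are images of one subspace under commuting unitary maps, then (\ref{large}) holds with $\kappa=1$. Finally, for $N=R+1$,
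\begin{equation}\label{minmax}
\min_iv_{ii}\leq N\sqrt{5d\ln N}\ \max_{i\neq j}v_{ij}.
\end{equation}
\end{Theorem}

Remark 3. Setting $\rho_i=0$ in (\ref{small}) recovers Lov\'asz's bound exactly. By Cauchy--Schwarz, (\ref{large}) gives an analogue of the Welch bound \cite{welch,alon},
\begin{equation}\label{welch}
\Big(\sum_iv_{ii}\Big)^2\leq\kappa R\sum_{i,j}v_{ij}^2 .
\end{equation}
The pairs of a frame show that $\kappa$ cannot be replaced by a number below $1$. So the bound is asymptotically exact when $d^2/D\to0$. For the dimensions $d_1=40$, $d_2=10$ simulated in \cite{shi}, $\kappa<2.15$.

Remark 4. Let $\mathcal U$ be a finite commutative group of unitary maps, such as discrete Doppler shifts. Applied to the pairs $(\bm{US},\bm{UC})$, Theorem \ref{bank} shows that the mean of $c(\bm{US},\bm C)^2$ over $\mathcal U$ is at least $1/R$ times its peak.

\subsection{Representing a Library of Targets}

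Suppose that a transmitter may choose its target subspace from a library and does not know the clutter. Up to a factor depending only on $d_1,d_2$, a fixed part of the library does as well as the whole.

\begin{Theorem}\label{library}
Let $\mathcal L$ be a nonempty finite set of $d_2$-dimensional subspaces. There are a subset $\mathcal T\subset\mathcal L$ with $|\mathcal T|\leq R$ and a probability distribution $\mu$ on $\mathcal L$ such that, for every $\bm S\in\mathcal L$ and every $d_1$-dimensional $\bm C$,
\begin{align}
c(\bm S,\bm C)&\leq(eR)^{d_2/2}\sum_{\bm S'\in\mathcal T}c(\bm S',\bm C),\label{subset}\\
c(\bm S,\bm C)^2&\leq\kappa R\ \EE_{\bm S'\sim\mu}\,c(\bm S',\bm C)^2.\label{random}
\end{align}
\end{Theorem}

For the library $\{\bm E_I\}$ of an orthonormal frame, no proper subset satisfies (\ref{subset}) with any constant. For the same library, no $\mu$ satisfies (\ref{random}) with a constant below $R$.

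Remark 5. The numbers $R$ and $R+1$ above are exact, and so is the constant in Theorem \ref{triangle}. The other constants are not claimed to be optimal. In particular, we do not know whether $\kappa=1$ is always valid. Since $R$ grows quickly with $d$, Theorem \ref{library} is mainly of use for low-dimensional targets.

\section{Conclusion}

Volume correlation is a generalized distance in a precise sense. It satisfies a higher form of Ptolemy's inequality, with the least possible number of pairs and uniformly in the ambient dimension. For $d_1+d_2\geq3$, every admissible function with this property is comparable to a power of it. This gives a reason for multiplying all the sines of the principal angles, with equal exponents, as the VC detector does.

\appendices

\section{Proof of Theorem \ref{unique}}

Part (a) follows by taking $N$ pairs of a frame. For the other parts we use two lemmas. A \emph{Gaussian matrix} has independent standard complex normal entries. The first lemma is the standard Bartlett decomposition.

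\begin{Lemma}\label{bartlett}
In a Gaussian matrix with $m$ rows and at most $m$ columns, the squared distance of column $l$ from the span of the earlier columns has the law $\mathrm{Gamma}(m-l+1,1)$ and is independent of those columns. The squared volume is the product of these squared distances.
\end{Lemma}

For the second lemma, fix a basis $\bm b_1,\dots,\bm b_r$ of $\mathbb R^r$ and put $\bm F_t=\Span(\bm b_1,\dots,\bm b_t)$. Let $I\subset[r]$, $|I|=d_2$. A target $\bm S$, respectively a clutter $\bm C$, has \emph{type} $I$ if for all $t$
\[
\dim(\bm S\cap\bm F_t)\geq|I\cap[t]|,\quad\dim(\bm C\cap\bm F_t)\geq t-|I\cap[t]|.
\]

\begin{Lemma}\label{rectangle}
Let an admissible $f$ satisfy the $(R+1)$-pair inequality in $\mathbb R^r$. If $\bm S,\bm S',\bm C,\bm C'$ all have type $I_0$, then
\[
f(\bm S,\bm C)f(\bm S',\bm C')\leq Kf(\bm S',\bm C)f(\bm S,\bm C').
\]
\end{Lemma}

\begin{IEEEproof}
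Take $(\bm S,\bm C)$ and $(\bm S',\bm C')$, both labelled $I_0$, together with the $R-1$ pairs of the frame $[\bm b_1,\dots,\bm b_r]$ whose labels differ from $I_0$. Let $I_i$ be the label of pair $i$. Both members of that pair have type $I_i$.

If $|I_j\cap[t]|>|I_i\cap[t]|$, then $\bm S_j$ and $\bm C_i$ share a nonzero vector in $\bm F_t$, by counting dimensions. So a nonzero term in (\ref{pairs}) requires $|I_{\pi(i)}\cap[t]|\leq|I_i\cap[t]|$ for all $i,t$. Summing over $i$ forces equality throughout, and hence $\pi$ preserves labels. The only such $\pi\neq\mathrm{id}$ exchanges the first two pairs. Cancel the positive factors of the other pairs.
\end{IEEEproof}

\subsection{Proof of Part (b)}

Let $N=R+1$ and $c_{ij}=c(\bm S_j,\bm C_i)$. We may assume that all $c_{ii}>0$. For an $r\times n$ Gaussian matrix $\bm G$, put $M_{ij}=\det(\bm G[\bm S_j,\bm C_i])$. By (\ref{rank}),
\[
\prod_i|M_{ii}|\leq\sum_{\pi\neq\mathrm{id}}\prod_i|M_{i\pi(i)}|.
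\]
Each $|M_{ij}|$ has the law of $c_{ij}\xi$, where $\xi$ is the volume of an $r\times r$ Gaussian matrix. Take expectations, using Jensen's inequality on the left and H\"older's on the right:
\[
e^{N\EE\ln\xi}\prod_ic_{ii}\leq\EE\xi^N\sum_{\pi\neq\mathrm{id}}\prod_ic_{i\pi(i)}.
\]
Both expectations are finite by Lemma \ref{bartlett}. Thus some $\pi\neq\mathrm{id}$ satisfies $\prod c_{ii}\leq K_0\prod c_{i\pi(i)}$, with $K_0$ depending only on $d_1,d_2$. All the factors here are positive. Raise this inequality to the power $p$ and compare $f$ with $c^p$.

\subsection{Proof of Part (c)}

Inequality (\ref{pairs}) is symmetric in targets and clutters, so assume $d_2=d\leq d_1$. Write $\Phi=\ln f$ as a symmetric function of the sines, on $(0,1]^d$. Put $g(s)=\Phi(s,1,\dots,1)$, so that $g(1)=0$. For $s\in(0,1]$ write $\bar s=\sqrt{1-s^2}$.

We vary subspaces inside $\Span(\bm e_1,\dots,\bm e_m)$, where $m=4$ or $m=3$. To reach the dimensions $d_2,d_1$, we add a fixed complementary pair $(\bm S^\circ,\bm C^\circ)$ in the orthogonal complement. Its angles are simply appended to the list. The basis for Lemma \ref{rectangle} is $\bm e_1,\dots,\bm e_m$ followed by bases of $\bm S^\circ$ and $\bm C^\circ$. A common type in the first $m$ coordinates then extends to a common type in $\mathbb R^r$.

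\emph{Step 1: merging two angles.} Let $d\geq2$ and $s,t\in(0,1]$. For a unit vector $\bm u$ in $\Span(\bm e_2,\bm e_3)$, let $\bm u'$ be its rotation by a right angle in that plane. For two such vectors $\bm u,\bm w$ put
\begin{equation}\label{planes}
\bm S_{\bm u}=[\bar s\bm e_1+s\bm u,\ \bm u'],\qquad\bm C_{\bm w}=[\bm e_1,\ \bar t\bm w+t\bm e_4].
\end{equation}
Since $\bm S_{\bm u}\subset\bm F_3$ and $\bm F_1\subset\bm C_{\bm w}$, all these planes have type $\{2,3\}$. A determinant computation gives $c(\bm S_{\bm u},\bm C_{\bm w})=st$.

If $\bm w\perp\bm u$, the pair splits over the orthogonal planes $\Span(\bm e_1,\bm u)$ and $\Span(\bm w,\bm e_4)$, and its sines are $s,t$. If $\bm w=\bm u$, then $\bm u'\perp\bm C_{\bm w}$, and the sines are $st,1$.

Apply Lemma \ref{rectangle} to $\bm S_{\bm e_2},\bm S_{\bm e_3},\bm C_{\bm e_2},\bm C_{\bm e_3}$, in both pairings. Let $(\bm S^\circ,\bm C^\circ)$ have arbitrary sines $\bm\sigma\in(0,1]^{d-2}$. We obtain
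\[
2\,|\Phi(s,t,\bm\sigma)-\Phi(st,1,\bm\sigma)|\leq\ln K.
\]
Using this $d-1$ times gives
\begin{equation}\label{merge}
|\ln f-g(c)|\leq\tfrac{d-1}2\ln K\quad\text{on }\{c>0\}.
\end{equation}
For $d=1$, (\ref{merge}) holds by definition.

\emph{Step 2: approximate additivity.} Since $r\geq3$, we have $d_1\geq2$. The lines spanned by $\bar s\bm e_1+s\bm e_2$ and the planes $[\bm e_1,\bar t\bm e_2+t\bm e_3]$ all have type $\{2\}$. The sine between such a line and such a plane is $st$. Take $\bm S^\circ\perp\bm C^\circ$. Apply Lemma \ref{rectangle}, in both pairings, to the lines with parameters $s,1$ and the planes with parameters $t,1$. This gives
\begin{equation}\label{additive}
|g(st)-g(s)-g(t)|\leq\ln K.
\end{equation}

\emph{Step 3: the exponent.} We use the argument of Hyers \cite{hyers}. By (\ref{additive}), terms $k$ and $k+1$ of the sequence $2^{-k}g(s^{2^k})$ differ by at most $2^{-k-1}\ln K$. Its limit $\ell(s)$ therefore satisfies $|g-\ell|\leq\ln K$, and (\ref{additive}) also gives $\ell(st)=\ell(s)+\ell(t)$. Since $g$ is bounded above, $\ell\leq0$. So $x\mapsto-\ell(e^{-x})$ is additive and nonnegative on $[0,\infty)$, hence monotone and linear. Thus $\ell(s)=p\ln s$ with $p\geq0$. Together with (\ref{merge}), this proves (\ref{power}).

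\subsection{Proof of Part (d)}

Use (\ref{planes}) with $t=s\to0$ and $\bm S^\circ\perp\bm C^\circ$. Choose pairwise nonparallel $\bm u_1,\dots,\bm u_N$ and take the pairs $(\bm S_{\bm u_i},\bm C_{\bm u_i'})$. Each has $\sin\theta_1=s$. For $i\neq j$, the planes $\bm S_{\bm u_j}$ and $\bm C_{\bm u_i'}$ tend to the distinct planes $[\bm e_1,\bm u_j']$ and $[\bm e_1,\bm u_i']$. Their larger sine thus stays bounded below. The product of their two sines is $s^2$, so $\sin\theta_1=O(s^2)$. The left side of (\ref{pairs}) is $s^N$ and the right side is $O(s^{N+2})$.

\section{Proof of Theorem \ref{triangle}}

For an $n\times r$ matrix $\bm X$ and an $r$-subset $J\subset[n]$, let $m_J(\bm X)$ be the modulus of the minor on the rows $J$. In every orthonormal coordinate system, $\sum_Jm_J(\bm X)^2=(\Vol\bm X)^2$.

\begin{Lemma}\label{balance}
Let the column spaces of the frames $\bm X_1,\bm X_2,\dots$ be images of one subspace under commuting unitary maps. Then, in a suitable orthonormal basis of $\mathbb C^n$, the ratio $m_J(\bm X_i)/\Vol\bm X_i$ does not depend on $i$, for every $J$. In particular, this holds for any two frames.
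\end{Lemma}

\begin{IEEEproof}
The ratio depends only on the column space. In a common eigenbasis, the unitary maps multiply each row by a number of modulus one, which changes no $m_J$. For two frames, use the identity and any unitary map carrying one column space to the other.
\end{IEEEproof}

For $n=r$ we have Sylvester's identity
\begin{equation}\label{sylvester}
\det[\bm S,\bm C]\det\bm E=\sum_{|I|=d_2}\pm\det[\bm S,\bm E_{I^c}]\det[\bm E_I,\bm C],
\end{equation}
with signs depending only on $I$. For $\bm E=\bm I$ it is the Laplace expansion. For invertible $\bm E$, apply that case to $\bm E^{-1}\bm S$ and $\bm E^{-1}\bm C$. The general case follows by continuity.

Now let $n$ be arbitrary. We may assume that the left side of (\ref{frame}) is positive. Choose the basis of Lemma \ref{balance} for $[\bm S,\bm C]$ and $\bm E$, and apply (\ref{sylvester}) to each set of rows:
\begin{align*}
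\Vol[\bm S,\bm C]\Vol\bm E&=\sum_Jm_J([\bm S,\bm C])\,m_J(\bm E)\\
&\leq\sum_I\sum_Jm_J([\bm S,\bm E_{I^c}])\,m_J([\bm E_I,\bm C]).
\end{align*}
Cauchy--Schwarz in $J$ gives (\ref{frame}).

\section{Proof of Theorem \ref{bank}}

Three lemmas are needed. The first is the usual leverage score bound.

\begin{Lemma}\label{leverage}
If the matrices in (\ref{leak}) have $m\geq r$ rows, then $\sum_i(1+\rho_i)^{-1}\leq\binom m{d_2}$.
\end{Lemma}

\begin{IEEEproof}
Put $\bm x_j=\wedge\bm S_j$ and $\bm\Sigma=\sum_j\bm x_j\bm x_j^*$. There are linear maps $\bm L_i$ with $v_{ij}=\|\bm L_i\bm x_j\|$. With $\bm\Sigma^+$ the pseudoinverse,
\[
v_{ii}^2\leq\|\bm L_i\bm\Sigma^{1/2}\|_F^2\ \bm x_i^*\bm\Sigma^+\bm x_i=\Big(\sum_jv_{ij}^2\Big)\bm x_i^*\bm\Sigma^+\bm x_i .
\]
Finally, $\sum_i\bm x_i^*\bm\Sigma^+\bm x_i=\Rank\bm\Sigma\leq\binom m{d_2}$.
\end{IEEEproof}

Let $\gamma_k\sim\mathrm{Gamma}(k,1)$ be independent. For an integer $s\geq0$ put $X^{(s)}=\prod_{k=s+1}^{s+d_2}\gamma_k/k$. This variable has mean one.

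\begin{Lemma}\label{project}
For each $s\geq0$ there are nonnegative r.v.'s $X_i,Y_i$, with $X_i$ distributed as $X^{(s)}$ and $\EE Y_i=\rho_i$, such that
\begin{equation}\label{projected}
\sum_i\EE\frac{X_i}{X_i+Y_i}\leq\binom{r+s}{d_2}.
\end{equation}
For $s=0$, every bounded nonincreasing $\psi\geq0$ also satisfies
\begin{equation}\label{negative}
\EE[Y_i\psi(X_i)]\leq\rho_i\,\EE\psi(X_i).
\end{equation}
\end{Lemma}

\begin{IEEEproof}
Let $\bm G$ be an $(r+s)\times n$ Gaussian matrix, and fix $i$. Write $\bm P_{\bm C_i}^\perp\bm S_j=\bm Q_j\bm T_j$, where $\bm Q_j$ has $d_2$ orthonormal columns orthogonal to $\bm C_i$. Then $|\det\bm T_j|=v_{ij}/\Vol\bm C_i$.

Let $\bm\Gamma$ be $\bm G$ followed by the projection onto the orthogonal complement of $\bm{GC}_i$, in orthonormal coordinates. Conditionally on $\bm{GC}_i$, the restriction of $\bm\Gamma$ to $\bm C_i^\perp$ is a Gaussian matrix with $d_2+s$ rows. Moreover,
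\[
\Vol[\bm{GS}_j,\bm{GC}_i]=v_{ij}\,\frac{\Vol(\bm{GC}_i)}{\Vol\bm C_i}\,\Vol(\bm\Gamma\bm Q_j).
\]
Let $X_{ij}$ be $\Vol(\bm\Gamma\bm Q_j)^2$ divided by its mean. It has the law of $X^{(s)}$ by Lemma \ref{bartlett}. Set $X_i=X_{ii}$ and $Y_i=\sum_{j\neq i}(v_{ij}/v_{ii})^2X_{ij}$. The leakages of the projected pairs are $Y_i/X_i$, so Lemma \ref{leverage} gives (\ref{projected}).

Now let $s=0$ and $j\neq i$. Use principal vectors as the columns of $\bm Q_i$ and $\bm Q_j$. The columns of $\bm\Gamma\bm Q_i$ and $\bm\Gamma\bm Q_j$ are then $\bm z_l$ and $\bm z_l\cos\vartheta_l+\bm z_l'\sin\vartheta_l$, where all $\bm z_l,\bm z_l'$ are independent standard Gaussian vectors. Expand $\det(\bm\Gamma\bm Q_j)$ multilinearly, and index the terms by the set $I\subset[d_2]$ of columns in which $\bm z_l$ is chosen. Given $\bm z=(\bm z_l)$, distinct terms are orthogonal, because some $\bm z_l'$ occurs linearly in just one of them. Hence
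\[
\EE[X_{ij}\mid\bm z]=\sum_Iw_IV_I,\quad w_I=\prod_{l\in I}\cos^2\vartheta_l\prod_{l\notin I}\sin^2\vartheta_l .
\]
Here $\sum_Iw_I=1$, and $V_I$ is the squared volume of $(\bm z_l)_{l\in I}$ divided by its mean, with $V_\emptyset=1$.

By Lemma \ref{bartlett}, $X_i$ is $V_I$ times an independent positive factor. So $\EE[\psi(X_i)\mid V_I]$ is nonincreasing in $V_I$. Chebyshev's association inequality gives $\EE[V_I\psi(X_i)]\leq\EE\psi(X_i)$. Summing over $I$ and $j$ proves (\ref{negative}).
\end{IEEEproof}

The last lemma uses a form of ridge leverage scores \cite{cohen}.

\begin{Lemma}\label{lines}
If $d_2=1$, then $\sum_i(1+\rho_i)^{-1}\leq r=R$.
\end{Lemma}

\begin{IEEEproof}
Let $\bm\Sigma=\sum_j\bm S_j\bm S_j^*+\epsilon\bm I$ have eigenvalues $\lambda_1\geq\dots\geq\lambda_n>0$. Let $\bm\Sigma'$ have the same eigenvectors and the eigenvalues $\max(\lambda_k,\lambda_r)$. Put $\tau=\sum_{k>r}\lambda_k$ and $\bm L=\bm\Sigma'+\tau\bm I$. Then
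\[
\Trace(\bm L^{-1}\bm\Sigma)=\sum_{k<r}\frac{\lambda_k}{\lambda_k+\tau}+1\leq r .
\]
Let $\bm u$ be the unit vector along $\bm P_{\bm C_i}^\perp\bm S_i$, and let $\bm P$ project onto $\Span[\bm C_i,\bm u]$. Since $\bm P$ has rank $r$ and $\bm\Sigma'\succeq\bm\Sigma$,
\[
\Trace(\bm{P\Sigma})\leq\sum_{k\leq r}\lambda_k-\bm u^*(\bm\Sigma'-\bm\Sigma)\bm u .
\]
Consequently
\[
\Trace(\bm P_{\bm C_i}^\perp\bm\Sigma)=\Trace\bm\Sigma-\Trace(\bm{P\Sigma})+\bm u^*\bm\Sigma\bm u\geq\bm u^*\bm{Lu}.
\]
By Cauchy--Schwarz,
\[
\|\bm P_{\bm C_i}^\perp\bm S_i\|^2=|\bm u^*\bm S_i|^2\leq\Trace(\bm P_{\bm C_i}^\perp\bm\Sigma)\ \bm S_i^*\bm L^{-1}\bm S_i .
\]
Divide by the trace, sum over $i$, and let $\epsilon\to0$.
\end{IEEEproof}

\subsection{Proof of (\ref{small}) and (\ref{minmax})}

Take $s=0$ in Lemma \ref{project}. Then $\sum_i\EE[Y_i/(X_i+Y_i)]\geq N-R$, so it suffices to bound each term by $h(d_2\rho_i)$. Drop the index $i$. The bound is immediate if $\rho=0$ or $d_2\rho\geq1$, so assume $0<d_2\rho<1$.

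Since $\gamma_1$ has density at most one,
\[
\mathbb P(X\leq t)\leq t\prod_{k=2}^{d_2}\EE\frac k{\gamma_k}=d_2t .
\]
We have $Y/(X+Y)\leq\bm 1_{\{X<\rho\}}+Y/\max(X,\rho)$. By (\ref{negative}),
\begin{align*}
\EE\frac Y{X+Y}&\leq d_2\rho+\rho\int_\rho^\infty\frac{\min(d_2t,1)}{t^2}\,dt\\
&=d_2\rho\Big(2+\ln\frac1{d_2\rho}\Big).
\end{align*}
This proves (\ref{small}).

For (\ref{minmax}), assume by symmetry that $d_2=d$. By (\ref{small}), some $i$ has $h(d\rho_i)\geq1/N$. The function $h$ is increasing. Also $h(1/(5N\ln N))<1/N$, because $2+\ln(5N\ln N)<5\ln N$ for $N\geq3$. Hence $\rho_i\geq1/(5dN\ln N)$. On the other hand, $\rho_i\leq N\max_{j\neq i}v_{ij}^2/v_{ii}^2$. Combining these gives (\ref{minmax}).

\subsection{Proof of (\ref{large})}

We first note that (\ref{welch}), for all scalings of the $\bm C_i$, implies (\ref{large}) with the same constant. Indeed, scale $\bm C_i$ so that row $i$ of $(v_{ij})$ is multiplied by $v_{ii}/\sum_jv_{ij}^2$. Both sums in (\ref{welch}) then become $\sum_i(1+\rho_i)^{-1}$. Since (\ref{welch}) is symmetric in targets and clutters, we may assume $d_2=d$ and $d_1=D$. The case $d=1$ is Lemma \ref{lines}.

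In general, put $\eta_k=k/(\EE\sqrt{\gamma_k})^2=k\,\Gamma(k)^2/\Gamma(k+\frac12)^2$. Then $\eta_k\to1$ and $\eta_k/\eta_{k+1}=1+1/(4k(k+1))$. Telescoping gives $\ln\eta_k\leq1/(4k)$. By Cauchy--Schwarz,
\[
\EE\frac{X_i}{X_i+Y_i}\geq\frac{(\EE\sqrt{X_i})^2}{1+\rho_i}=\frac1{1+\rho_i}\prod_{k=s+1}^{s+d}\eta_k^{-1}.
\]
Thus (\ref{projected}) yields
\[
\sum_i\frac1{1+\rho_i}\leq\binom{r+s}d\exp\Big(\sum_{k=s+1}^{s+d}\frac1{4k}\Big).
\]
For $s=0$, use $\sum_{k\leq d}1/k\leq\ln(2d+1)$ to obtain the bound $(2d+1)^{1/4}R$. For $s=\lfloor\sqrt D/2\rfloor$, use $\binom{r+s}d\leq Re^{ds/D}$ and $4(s+1)\geq2\sqrt D$ to obtain the bound $e^{d/\sqrt D}R$.

It remains to treat commuting unitary maps. In the basis of Lemma \ref{balance}, $m_J([\bm S_i,\bm C_i])=a_Jv_{ii}$ with $\sum_Ja_J^2=1$. Apply Lemma \ref{leverage} and Cauchy--Schwarz to the rows $J$, whenever $a_J>0$:
\[
a_J^2\Big(\sum_iv_{ii}\Big)^2\leq R\sum_{i,j}m_J([\bm S_j,\bm C_i])^2 .
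\]
Summing over $J$ gives (\ref{welch}) with $\kappa=1$. The hypothesis is unaffected by scaling the $\bm C_i$, so (\ref{large}) follows.

\section{Proof of Theorem \ref{library}}

\subsection{The Subset}

We select $\mathcal T$ by maximizing a determinant. To estimate a product of two polynomials, we then interpolate between their extremal points, in the manner of the product inequalities of \cite{benitez}.

Fix an orthonormal frame $\bm E$ and add the $R$ matrices $\epsilon\bm E_I$, $|I|=d_2$, to $\mathcal L$. For an $R$-tuple $T=(\bm S_1,\dots,\bm S_R)$ from the enlarged list and $\bm G\in\mathbb C^{r\times n}$, put
\[
\Delta_T(\bm G)=\det[\wedge(\bm{GS}_1),\dots,\wedge(\bm{GS}_R)].
\]
Let $k=\binom{r-1}{d_2-1}$, so that $k+1\leq R$. For square $\bm A$, the Sylvester--Franke identity gives $\Delta_T(\bm{AG})=(\det\bm A)^k\Delta_T(\bm G)$.

Choose $T$ and $\bm G_0$, subject to $\bm G_0\bm G_0^*=\bm I$, to maximize $\Delta=|\Delta_T(\bm G_0)|$. The added matrices ensure that $\Delta>0$. For every tuple $T'$ and every $\bm G$ we then have
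\begin{equation}\label{maximal}
|\Delta_{T'}(\bm G)|\leq\Delta\det(\bm{GG}^*)^{k/2}.
\end{equation}

Fix $\bm S\in\mathcal L$ and $\bm C$ with $c(\bm S,\bm C)>0$. Let $T_l$ be $T$ with $\bm S_l$ replaced by $\bm S$. By Cramer's rule,
\begin{equation}\label{cramer}
\Delta_T(\bm G)\,{\wedge}(\bm{GS})=\sum_{l=1}^R\Delta_{T_l}(\bm G)\,{\wedge}(\bm{GS}_l).
\end{equation}
The matrix $\bm G_0\bm C$ has rank at most $d_1$. After multiplying $\bm G_0$ on the left by a unitary matrix, we may assume that the block $\bm W_0$ of its first $d_2$ rows satisfies $\bm W_0\bm C=0$. Let $\bm W_1^*$ be an orthonormal basis for the columns of $\bm P_{\bm C}^\perp\bm S$. Then $\bm W_1\bm C=0$ and $|\det(\bm W_1\bm S)|=c(\bm S,\bm C)$. Put
\[
\bm W(z)=\alpha\bm W_0+\beta z\bm W_1,\quad\alpha^2=\tfrac k{k+1},\quad\beta^2=\tfrac1{k+1},
\]
and $w(z)=\Vol(\bm W(z)^*)$. Let $\bm G(z)$ be $\bm G_0$ with $\bm W_0$ replaced by $\bm W(z)$.

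Fischer's inequality gives $\det(\bm G(z)\bm G(z)^*)\leq w(z)^2$. Since $\bm W(z)\bm C=0$, Cauchy--Binet gives $|\det(\bm W(z)\bm S_l)|\leq w(z)\Vol[\bm S_l,\bm C]$. Take the coordinate of (\ref{cramer}) given by the first $d_2$ rows, and use (\ref{maximal}):
\[
|\Delta_T(\bm G(z))|\,|\det(\bm W(z)\bm S)|\leq\Delta\,w(z)^{k+1}\sum_l\Vol[\bm S_l,\bm C].
\]

Now average the logarithms over $|z|=1$. The first polynomial on the left has a constant term of modulus $\alpha^{kd_2}\Delta$. The second has a leading coefficient of modulus $\beta^{d_2}c(\bm S,\bm C)$. By Jensen's formula, their mean logarithms are at least the logarithms of these numbers. On the right, the mean of $\bm W(z)\bm W(z)^*$ is $\bm I$, so the mean of $\ln w$ is at most zero by concavity of $\ln\det$. Therefore
\[
c(\bm S,\bm C)\leq\big[(1+\tfrac1k)^k(k+1)\big]^{d_2/2}\sum_l\Vol[\bm S_l,\bm C].
\]
The bracket is at most $eR$. The added matrices contribute at most $R\epsilon^{d_2}$ to the sum. Let $\epsilon\to0$ along a sequence on which the set $\mathcal T$ of selected members of $\mathcal L$ is constant. This proves (\ref{subset}).

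\subsection{The Distribution}

For $\bm S\in\mathcal L$, let $\mathcal F_{\bm S}$ be the set of distributions $\mu$ for which (\ref{random}) holds for this $\bm S$ and all $\bm C$. This set is closed. We claim that every $\mu$ lies in $\mathcal F_{\bm S}$ for some $\bm S$ in its support.

Suppose not. List the support as $\bm S_1,\dots,\bm S_N$, with masses $\mu_i$. For each $i$ choose a $\bm C_i$ violating (\ref{random}) for $\bm S_i$. The pairs $(\mu_i^{1/(2d_2)}\bm S_i,\bm C_i)$ then satisfy
\[
\sum_i\frac1{1+\rho_i}=\sum_i\frac{\mu_i\,c(\bm S_i,\bm C_i)^2}{\sum_j\mu_j\,c(\bm S_j,\bm C_i)^2}>\kappa R,
\]
which contradicts (\ref{large}). By the Knaster--Kuratowski--Mazurkiewicz lemma \cite{kkm}, the claim implies that the sets $\mathcal F_{\bm S}$ have a common point. This proves (\ref{random}).

\end{document}
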